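# Fixed points of structure-preserving tangential interpolation for $\mathcal H_2$-based reduction of port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangential interpolation reduces a port-Hamiltonian system to a smaller one, and the iteration IRKA-PH of Gugercin, Polyuga, Beattie and van der Schaft selects the interpolation data. If it converges, the reduced model is asymptotically stable and satisfies one of the first-order $\mathcal H_2$ optimality conditions. We determine when such a model exists, without assuming convergence. We consider real, asymptotically stable systems with $n$ states, $m$ independent inputs and a positive definite energy matrix. Almost every such system has an IRKA-PH fixed point of a given order $r\le n$ if and only if $r\min(m-1,n-r)$ is even. In the even case the generic number of fixed points is at least the Euler characteristic of a real Grassmannian. In the odd case a nonempty open set of systems has none. For even $r(m-1)$ we also give a continuation method that converges with probability one, for every system, to a fixed point of order $k\le r$. Explicit rank conditions ensure $k=r$. If $k<r$, the limit satisfies at least $r-k$ further interpolation conditions on the imaginary axis.

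## 1 Introduction

Describing a physical system as a network of components that exchange power leads to a port-Hamiltonian model. Such models are often very large. A reduced model that is to take the place of a component should again be port-Hamiltonian, so that the network remains passive.

Gugercin, Polyuga, Beattie and van der Schaft [11] showed that tangential interpolation can preserve this structure, and proposed IRKA-PH for choosing the points and directions. Their theorem on this iteration is conditional. If IRKA-PH converges, its limit is port-Hamiltonian and asymptotically stable, and it interpolates the full model at the mirror images of its own poles. The theorem does not say whether the iteration has a fixed point.

Interpolation data of this kind are called $\mathcal H_2$ pseudo-optimal. They are the shifts for which the ADI iteration and Galerkin projection for Lyapunov equations agree; see [7,9,18]. Wolf and Panzer [18] note that the iteration for computing them has in general no convergence guarantee. Local convergence of IRKA for single-input state-space-symmetric systems was proved in [8]. Necessary conditions for $\mathcal H_2$ optimality within the port-Hamiltonian class are derived in [16]. To our knowledge, no existence theorem is available for IRKA-PH with a general interconnection matrix and several inputs. Its fixed points are usually not critical points of the $\mathcal H_2$ error, so minimizing that error does not produce them.

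There are precedents in neighboring problems. Baratchart and Olivi [2] proved an index theorem for scalar, unstructured $\mathcal H_2$ approximation, and the complex critical points of that problem were recently counted in [15]. Regalia, Mboup and Ashari [17] studied the existence of stationary points of the scalar Steiglitz–McBride iteration. Probability-one homotopies are due to Chow, Mallet-Paret and Yorke [5], and homotopy methods for unstructured $\mathcal H_2$ reduction appear in [19]. The relation between the topology of controllable pairs and that of Grassmannians is found in Helmke's work [13].

Our aim is to replace the convergence hypothesis of [11] by conditions on the system and on the reduced order. For real, asymptotically stable systems with positive definite energy and $m$ independent inputs, we prove two results.

- If $r(m-1)$ is even, a continuation method converges with probability one to a model with all the properties asserted in [11]. Its order is at most $r$, and equals $r$ under explicit rank conditions (Theorem 9).
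- Almost every system has a fixed point of order exactly $r\le n$ if and only if $r\min(m-1,n-r)$ is even. We also bound the generic number of fixed points from below (Theorem 11).

Section 2 describes interpolation data and lists the topological facts that we use. Section 3 studies the fixed points of IRKA-PH and their limits. The continuation method is presented in Section 4 and the parity criterion in Section 5. Examples follow in Section 6.

## 2 Interpolatory Model Reduction

### 2.1 Interpolation data

Matrices are real unless stated otherwise. A matrix is *Hurwitz* if its spectrum lies in the open left half-plane. For Hurwitz $S$, the *Gramian* of $(S,L)$ is the solution of $SW+WS^T+LL^T=0$. It is positive definite exactly when the pair is controllable.

Let $A\in\mathbb R^{n\times n}$ and $S\in\mathbb R^{r\times r}$ be Hurwitz, and let $B\in\mathbb R^{n\times m}$ and $L\in\mathbb R^{r\times m}$. Define $Z$ by

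$$AZ+ZS^T+BL^T=0. \tag{1}$$

If $S^Tz=\lambda z$, then $Zz=(-\lambda I-A)^{-1}Bb$ with $b=L^Tz$. Thus $\operatorname{Range}Z$ is the interpolatory subspace for the points $-\lambda$ and the directions $b$. Jordan blocks of $S$ correspond to Hermite interpolation.

A similarity $(S,L)\mapsto(MSM^{-1},ML)$ replaces $Z$ by $ZM^T$ and leaves its range unchanged. Let $\mathcal M_r$ be the set of similarity classes $[S,L]$ of controllable pairs with $S$ Hurwitz. It is a smooth Hausdorff manifold of dimension $rm$, and $(S,L)\mapsto[S,L]$ is a submersion [4,12]. We write $\mathcal K_r(A,B)=[B,AB,\dots,A^{r-1}B]$.

**Lemma 1.**

*(a) The classes in $\mathcal M_r$ whose spectrum lies in a given compact subset of the open left half-plane form a compact set.*

*(b) Let $[S,L]\in\mathcal M_r$, and let $p$ be the characteristic polynomial of $-S^T$. There is an injective $O\in\mathbb R^{rm\times r}$, independent of $(A,B)$, such that*

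$$p(A)Z=-\mathcal K_r(A,B)\,O. \tag{2}$$

**Proof:** (a) Every class has a representative with Gramian $I$, that is, with $S+S^T=-LL^T$. For it,

$$\|L\|_F^2=-2\operatorname{tr}S,\qquad \|S\|_F^2=\tfrac12\|LL^T\|_F^2-\operatorname{tr}S^2 .$$

Hence the pairs with $S+S^T=-LL^T$ and spectrum in the given set form a closed and bounded set. All of them have Gramian $I$ and so are controllable.

(b) Put $\Sigma=-S^T$. Induction on (1) gives

$$A^jZ-Z\Sigma^j=-\sum_{i<j}A^iBL^T\Sigma^{j-1-i}.$$

Since $p(\Sigma)=0$, this yields (2), where $O$ has the block rows $L^Tp_i(\Sigma)$, $0\le i<r$, with $p_i$ monic of degree $r-1-i$. Controllability of $(S,L)$ makes $O$ injective. $\Box$

### 2.2 Facts from topology

We use four standard results.

**(T1)** If a smooth map $f(x,a)$ is transversal to a submanifold, so is $f(\cdot,a)$ for almost every $a$ [14].

**(T2)** A continuous map from an open subset of a manifold into the manifold, with compact fixed point set, has an integer fixed point index [6, Ch. VII]. The index is additive and vanishes if there are no fixed points. At a fixed point where $I-D\Phi$ is invertible it equals $\operatorname{sign}\det(I-D\Phi)$. If a homotopy $\Phi_t$ is defined on an open subset of $\mathcal M_r\times[a,b]$ and its fixed point set there is compact, the index of $\Phi_t$ is independent of $t$.

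**(T3)** If $\mathcal X$ is a semialgebraic set of dimension at most one, then $\overline{\mathcal X}\setminus\mathcal X$ is finite [3, Sec. 2.8].

**(T4)** The indices of the zeros of a vector field on a closed manifold sum to the Euler characteristic, provided the zeros are isolated [14]. A *regular* zero, one with invertible derivative, has index $\pm1$. The Euler characteristic of the Grassmannian $\mathrm{Gr}(r,\nu)$ of $r$-planes in $\mathbb R^\nu$ is

$$\chi(r,\nu)=\begin{cases}\dbinom{\lfloor\nu/2\rfloor}{\lfloor r/2\rfloor}&\text{if } r(\nu-r)\text{ is even},\\[2mm] 0&\text{if } r(\nu-r)\text{ is odd}.\end{cases}$$

## 3 Interpolatory reduction of linear port-Hamiltonian systems

We consider

$$\dot x=(J-R)Qx+Bu,\qquad y=B^TQx, \tag{3}$$

with $J=-J^T$, $R=R^T\ge0$, $Q=Q^T>0$, $\operatorname{rank}B=m$, and $A=(J-R)Q$ Hurwitz. The transfer function is denoted by $G$.

The reduced models of [11] do not depend on the state coordinates, as is shown there, and neither do the hypotheses of our theorems. We therefore apply $x\mapsto Q^{1/2}x$ and assume $Q=I$. Then $G(s)=B^T(sI-A)^{-1}B$.

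Call $(A,B)$ *admissible* if $A$ is Hurwitz and $A+A^T\le0$. Here $B$ may have any rank. For $V$ with orthonormal columns, put

$$A_V=V^TAV,\qquad B_V=V^TB,\qquad G_V(s)=B_V^T(sI-A_V)^{-1}B_V .$$

This model is port-Hamiltonian, with matrices $V^TJV$ and $V^TRV$, and hence passive.

A step of IRKA-PH takes a pair $(S,L)$, solves (1), chooses an orthonormal basis $V$ of $\operatorname{Range}Z$, and returns $(A_V,B_V)$.

**Theorem 2 ([11]).** *Suppose IRKA-PH converges to a model $G_V(s)=\sum_{i=1}^r c_ib_i^T/(s-\lambda_i)$. Then $G_V$ is port-Hamiltonian, passive and asymptotically stable, and it satisfies the $\mathcal H_2$ optimality condition*

$$G(-\lambda_i)b_i=G_V(-\lambda_i)b_i\quad\text{for all } i. \tag{4}$$

### 3.1 Fixed points

The following formulation does not require $A_V$ to be diagonalizable.

**Definition 3.** A *fixed point of order $k$* of an admissible pair $(A,B)$ is a matrix $X=X^T\ge0$ of rank $k$ with

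$$\mathcal R(X)X=0,\qquad\text{where }\ \mathcal R(X)=AX+XA^T+BB^T. \tag{5}$$

Write $X=VKV^T$ with $V^TV=I_k$ and $K>0$. Then (5) is equivalent to

$$AVK+VKA_V^T+BB_V^T=0. \tag{6}$$

The *model* of $X$ is $G_V$; for $k=0$ it is zero.

The next lemma justifies the name. Its content is essentially known. The argument for (a) is that of [11], and for (b) and (c) compare [9,18].

**Lemma 4.** *Let $X$ be a fixed point of order $k$. Let $P$ be the Gramian of $(A,B)$ and put $B_\perp=(I-VV^T)B$.*

*(a) $A_V$ is Hurwitz, and $(A_V,B_V)$ is controllable with Gramian $K$.*

*(b) $G_V$ is the best $\mathcal H_2$ approximation of $G$ of the form $M(sI-A_V)^{-1}B_V$. If $A_V^Tz=\lambda z$ and $b=B_V^Tz$, then $G(-\lambda)b=G_V(-\lambda)b$. In particular (4) holds.*

*(c) $X\le P$, and*

$$G(s)-G_V(s)=B^T(sI-A)^{-1}B_\perp\big(I-B_V^TK^{-1}(sI-A_V)^{-1}B_V\big). \tag{7}$$

*(d) The map $X\mapsto[A_V,B_V]$ is a bijection from the fixed points of order $k$ onto the classes in $\mathcal M_k$ that have injective $Z$ and are reproduced by a step of IRKA-PH. Its inverse is $X=ZW^{-1}Z^T$, where $W$ is the Gramian of $(S,L)$.*

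**Proof:** (a) Multiplying (6) by $V^T$ gives

$$A_VK+KA_V^T+B_VB_V^T=0. \tag{8}$$

Suppose $A_V^Tz=\lambda z$ with $z\ne0$ and $\operatorname{Re}\lambda\ge0$. By (8), $\operatorname{Re}\lambda=0$ and $B_V^Tz=0$. Then (6) gives $AVKz=-\lambda VKz$, which is impossible for Hurwitz $A$. So $A_V$ is Hurwitz, and $K>0$ is the Gramian.

(b) By (6), $VK$ solves (1) for $(S,L)=(A_V,B_V)$. The $\mathcal H_2$ inner products of $G$ and of $G_V$ with $M(sI-A_V)^{-1}B_V$ are therefore both $\operatorname{tr}(B_V^TKM^T)$. This proves the first claim. By (6) and (8), both $G(-\lambda)b$ and $G_V(-\lambda)b$ equal $B_V^TKz$.

(c) The matrix $\mathcal R(X)$ is symmetric and annihilates $V$. Multiplying it on both sides by $I-VV^T$ gives $\mathcal R(X)=B_\perp B_\perp^T$. Hence $P-X$ is the Gramian of $(A,B_\perp)$, and $P-X\ge0$. Next, (6) and (8) give $AV=VA_V-B_\perp B_V^TK^{-1}$, so

$$(sI-A)V(sI-A_V)^{-1}B_V=VB_V+B_\perp B_V^TK^{-1}(sI-A_V)^{-1}B_V .$$

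Subtract this from $B$ and multiply by $B^T(sI-A)^{-1}$ to obtain (7).

(d) For a fixed point, the pair $(A_V,B_V)$ has $Z=VK$ and is reproduced. Conversely, represent a reproduced class by $(A_V,B_V)$ itself. Then $Z=VK$ for some $K$, and (1) becomes (6). By (8), $K$ is the Gramian of the pair, so $K=K^T>0$. Finally, $ZW^{-1}Z^T$ is independent of the representative and equals $VKV^T$. $\Box$

### 3.2 Limits of fixed points

Fixed points can lose rank in a limit. We show that this happens in only two ways. Call a fixed point *exceptional* if

- the columns of $[V,B]$ are linearly dependent, or
- the orthogonal compression of $A$ to $\mathcal U=(\operatorname{Range}[V,B])^\perp$ has an eigenvalue on the imaginary axis.

**Lemma 5.** *Let $(A_j,B_j)\to(A,B)$, all pairs being admissible, and let $X_j$ be a fixed point of order $r$ of $(A_j,B_j)$. Then $(X_j)$ is bounded. If $X_j\to X$ and $k=\operatorname{rank}X$, the following hold.*

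*(a) $X=VKV^T$ is a fixed point of $(A,B)$, and the models of $X_j$ converge to $G_V$ in $\mathcal H_2$.*

*(b) $\operatorname{rank}[V,B]\le n-r+k$.*

*(c) If $k<r$, then $X$ is exceptional and*

$$\sum_{\omega\in\mathbb R}\dim\ker\big(G(\mathrm i\omega)-G_V(\mathrm i\omega)\big)\ge r-k . \tag{9}$$

**Proof:** Boundedness follows from Lemma 4(c), and (5) passes to the limit.

Write $X_j=V_jK_jV_j^T$. After passing to a subsequence and making a fixed orthogonal change of basis, we have

$$V_j\to\tilde V=[V,V'],\qquad K_j\to\operatorname{diag}(K,0).$$

Partition $\tilde A=\tilde V^TA\tilde V$ into blocks $A_{11}=A_V$, $A_{12}$, $A_{21}$, $A_{22}$. In the limit of (8), the $(2,2)$ block and then the $(2,1)$ block give

$$B^TV'=0,\qquad A_{21}=0. \tag{10}$$

The $r-k$ columns of $V'$ are thus orthogonal to $[V,B]$, which proves (b).

The matrix $\tilde A$ has no eigenvalue in the open right half-plane. By (10), the models of $X_j$ converge pointwise to $G_V$ there. Their squared norms $\operatorname{tr}(B_j^TX_jB_j)$ converge to $\operatorname{tr}(B^TXB)=\|G_V\|_{\mathcal H_2}^2$. The models therefore converge weakly, with convergent norms, and hence strongly. This applies within every subsequence, so (a) follows.

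For (c), suppose first that the columns of $[V,B]$ are dependent. Then $X$ is exceptional and $\operatorname{rank}B_\perp<m$. By (7), $G-G_V$ is singular at every $\mathrm i\omega$, so (9) holds.

Suppose now that they are independent. By (10), so are the columns of $[\tilde V,B]$. Equation (6) has the form

$$A_jV_j=V_j\Sigma_j-B_jH_j,\qquad \Sigma_j=-K_j(V_j^TA_jV_j)^TK_j^{-1}.$$

The independence forces $\Sigma_j$ and $H_j$ to converge, and their limits satisfy

$$A\tilde V=\tilde V\Sigma-BH,\qquad \det(sI-\Sigma)=\det(sI+\tilde A). \tag{11}$$

Multiplying by $V'^T$ gives $\Sigma_{21}=0$ and $\Sigma_{22}=A_{22}$. The spectrum of $\Sigma$ lies in the closed right half-plane, so $\operatorname{tr}A_{22}\ge0$. On the other hand, $\operatorname{tr}A_{22}=-\operatorname{tr}V'^TRV'$ with $R=-(A+A^T)/2\ge0$. Hence $RV'=0$. It follows that $A_{22}$ is skew-symmetric and that $A_{12}=-A_{21}^T=0$.

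By (10) and (11), $\operatorname{Range}V'$ lies in $\mathcal U$ and is invariant under the compression of $A$ to $\mathcal U$. The compression acts on it as $A_{22}$. So $X$ is exceptional.

Cancelling $\det(sI-A_{22})=\det(sI+A_{22})$ in (11) shows that $\Sigma_{11}$ has the spectrum of $-A_V$, which avoids the imaginary axis. The eigenspaces of $\Sigma$ for imaginary eigenvalues therefore have total dimension $r-k$. Let $\Sigma y=\mathrm i\omega y$, with $y=(y_1,y_2)$, and put $u=Hy$. By (11),

$$(\mathrm i\omega I-A)\tilde Vy=Bu .$$

Hence $y\mapsto u$ is injective on each of these eigenspaces. Multiplying by $V^T$ and using $A_{12}=0$ gives $(\mathrm i\omega I-A_V)y_1=B_Vu$. Consequently

$$G(\mathrm i\omega)u=B^T\tilde Vy=B_V^Ty_1=G_V(\mathrm i\omega)u,$$

and (9) follows. $\Box$

We shall apply this lemma to *padded* pairs $\big(\operatorname{diag}(A,A_0),\left[\begin{smallmatrix}B\\0\end{smallmatrix}\right]\big)$ with $A_0+A_0^T<0$. By Lemma 4(c), their fixed points are the matrices $\operatorname{diag}(X,0)$ with $X$ a fixed point of $(A,B)$. Padding leaves the model unchanged. It also does not affect whether $X$ is exceptional, since it only adds the Hurwitz block $A_0$ to the compression.

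### 3.3 Generic interconnection matrices

A fixed point is determined by its range $\mathcal V$. Let $[V,V_\perp]$ be an orthogonal matrix with $\operatorname{Range}V=\mathcal V$. Whenever $A_V$ is Hurwitz and $(A_V,B_V)$ has Gramian $K>0$, put

$$e(\mathcal V)=V_\perp^T\big(AV+BB_V^TK^{-1}\big). \tag{12}$$

This matrix represents a linear map $\mathcal V\to\mathcal V^\perp$ that is independent of the bases. Thus $e$ is a smooth vector field on an open subset of $\mathrm{Gr}(k,n)$. By (6) and (8), its zeros are the ranges of the fixed points of order $k$.

**Lemma 6.** *Fix $R\ge0$ and $B$ of rank $m$. For almost every skew-symmetric $J$ with $J-R$ Hurwitz, every fixed point, of any order $k$, has the following properties.*

*(a) $\operatorname{rank}[V,B]=\min(n,k+m)$.*

*(b) If $\operatorname{Range}R\not\subset\operatorname{Range}B$, the compression of $A$ to $\mathcal U$ has no imaginary eigenvalue.*

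*(c) The realization $(A_V,B_V,B_V^T)$ is minimal.*

*(d) Its range is a regular zero of $e$.*

**Proof:** Cover $\mathrm{Gr}(k,n)$ by finitely many open sets that carry smooth frames $[V,V_\perp]$. Let $J_{11},J_{21},J_{22}$ be the blocks of $J$ in such a frame. The Gramian $K$ depends only on $\mathcal V$ and $J_{11}$, so

$$e=J_{21}-f(\mathcal V,J_{11})$$

with $f$ smooth on an open set. Thus $e$ is a submersion as a function of $(\mathcal V,J)$, and (T1) gives (d).

Let $\pi(\mathcal V,J_{11},J_{22})$ be the skew-symmetric matrix with these diagonal blocks and with $J_{21}=f(\mathcal V,J_{11})$. If $\mathcal V$ is the range of a fixed point for $J$, then $J=\pi(\mathcal V,J_{11},J_{22})$. The domain of $\pi$ has dimension

$$k(n-k)+\binom k2+\binom{n-k}2=\binom n2 ,$$

so $\pi$ maps null sets to null sets. It therefore suffices to verify (a)–(c) for almost every triple $(\mathcal V,J_{11},J_{22})$.

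Property (a) holds for almost every $\mathcal V$. For the other two, note that a given nonzero vector is cyclic for almost every skew-symmetric matrix. Indeed, cyclicity is the nonvanishing of a polynomial, and it holds for an unreduced tridiagonal matrix in an orthonormal basis that starts with the direction of that vector.

For (b) we may assume $k+m<n$, since otherwise $\mathcal U=\{0\}$ by (a). Fix $q\in\operatorname{Range}R\setminus\operatorname{Range}B$. For almost every $\mathcal V$ the columns of $[V,B,q]$ are independent. Then $q$ is not orthogonal to $\mathcal U$, so the compression $R_{\mathcal U}$ is nonzero. An imaginary eigenvalue of $J_{\mathcal U}-R_{\mathcal U}$ requires an eigenvector of $J_{\mathcal U}$ orthogonal to $\operatorname{Range}R_{\mathcal U}$. There is none if a column of $R_{\mathcal U}$ is cyclic for $J_{\mathcal U}$. This holds for almost every $J_{22}$, because $J_{22}\mapsto J_{\mathcal U}$ is linear and onto.

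For (c), let $k\ge1$, so that $B_V\ne0$. Observability of $(B_V^T,\,J_{11}-V^TRV)$ fails only on an algebraic set of matrices $J_{11}$. This set is proper, since it omits all large multiples of a skew-symmetric matrix for which a column of $B_V$ is cyclic. Fubini's theorem completes the proof. $\Box$

## 4 $\mathcal H_2$-based reduction by continuation

We now connect the IRKA-PH step to a map whose fixed points are known explicitly.

### 4.1 The homotopy

Let $\mathcal A$ be the set of pairs $(A_0,B_0)\in\mathbb R^{rm\times rm}\times\mathbb R^{rm\times m}$ with $A_0+A_0^T<0$ and $\mathcal K_r(A_0,B_0)$ invertible. It is open, and it contains the pair $A_0=-\operatorname{diag}(1,\dots,r)\otimes I_m$, $B_0=(1,\dots,1)^T\otimes I_m$.

Fix $(A_0,B_0)\in\mathcal A$. For $\xi=[S,L]\in\mathcal M_r$, let $W$ be the Gramian of $(S,L)$. Let $Z$ and $Z_0$ solve (1) for $(A,B)$ and $(A_0,B_0)$. By (2), $Z_0$ is injective and

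$$Z=p(A)^{-1}\mathcal K_r(A,B)\,\mathcal K_r(A_0,B_0)^{-1}p(A_0)Z_0 .$$

The roots of $p$ lie in the right half-plane, where $\|(sI-A)^{-1}\|\,\|sI-A_0\|$ is bounded. Hence there is a constant $\kappa$, independent of $(S,L)$, such that

$$\|Zx\|\le\kappa\|Z_0x\|\qquad\text{for all }x\in\mathbb C^r. \tag{13}$$

For $0\le t\le1$ put

$$\hat A=\begin{bmatrix}A&0\\0&A_0\end{bmatrix},\qquad \hat B_t=\begin{bmatrix}B\\ \sqrt{1-t}\,B_0\end{bmatrix},\qquad \hat Z=\begin{bmatrix}Z\\ \sqrt{1-t}\,Z_0\end{bmatrix}.$$

Choose a smooth $\alpha:[0,1]\to[0,1]$ with $\alpha(0)=1$ and $\alpha=0$ on $[\frac13,1]$. Define

$$E=t\hat Z^T\hat Z+\alpha W,\qquad F=t\hat Z^T\hat A\hat Z+\alpha SW,\qquad N=t\hat Z^T\hat B_t+\alpha L,$$

and, for $t<1$,

$$T_t(\xi)=[S',L'],\qquad S'=E^{-1}F,\quad L'=E^{-1}N .$$

Here $E>0$. A similarity $M$ replaces $(E,F,N)$ by $(MEM^T,MFM^T,MN)$, so $T_t(\xi)$ does not depend on the representative. The equations for $\hat Z$ and $W$ give $F+ES^T+NL^T=0$, that is,

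$$S'+L'L^T=-S^T. \tag{14}$$

The map $T_0$ is the identity. For $0<t<1$ we have $F+F^T<0$, so $S'$ is Hurwitz. By (14), an uncontrollable eigenvalue of $(S',L')$ would also be an eigenvalue of $-S^T$, which is impossible. Thus $T_t$ maps $\mathcal M_r$ smoothly into itself. For $t\ge\frac13$ it is the IRKA-PH step for the admissible pair $(\hat A,\hat B_t)$.

The Cayley transform $C=(I+S)(I-S)^{-1}$ identifies Hurwitz matrices with matrices of spectral radius less than one, and it preserves controllability. Choose a skew-symmetric $\Omega\in\mathbb R^{m\times m}$ such that $e^\Omega$ is a direct sum of plane rotations through distinct angles in $(0,\pi)$, with an additional entry $1$ if $m$ is odd. Choose a smooth $\eta:[0,1]\to[0,1]$ equal to $1$ on $[0,\frac13]$ and to $0$ on $[\frac23,1]$. In Cayley form, define

$$\rho_t:\ [C,L]\mapsto\big[(1-\tfrac12\eta(t))\,C,\ Le^{\eta(t)\Omega}\big].$$

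This is a diffeomorphism of $\mathcal M_r$ onto an open subset. Our homotopy is

$$\Phi_t=\rho_t\circ T_t,\qquad 0\le t<1 .$$

Let $u_1,\dots,u_m$ be the eigenvalues of $e^\Omega$, and define $j'$ by $u_{j'}=\bar u_j$. Choose eigenvectors $w_j$ with $w_{j'}=\bar w_j$, and put $\ell_j=Lw_j$.

**Lemma 7.** *The map $\Phi_0$ has exactly $\chi(r,r+m-1)$ fixed points, and $\det(I-D\Phi_0)>0$ at each of them. They are indexed by the tuples of integers $d_j\ge0$ with $\sum_jd_j=r$ and $d_{j'}=d_j$. For the fixed point with index $d$, the vectors $C^i\ell_j$, $0\le i<d_j$, form a basis of $\mathbb C^r$, and $C^{d_j}\ell_j=0$ for all $j$.*

**Proof:** We use the standard charts for complex controllable pairs [12]. For a tuple $d$ with sum $r$, consider the classes for which the $C^i\ell_j$, $i<d_j$, form a basis. They have the coordinates $\gamma\in\mathbb C^{rm}$ defined by

$$C^{d_j}\ell_j=\sum_{l}\sum_{i<d_l}\gamma_{jli}\,C^i\ell_l .$$

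Every controllable pair lies in such a chart: take for $d_j$ the increase in dimension when $\ell_j$ is added to the generators $\ell_1,\dots,\ell_{j-1}$ of a $C$-invariant subspace.

The map $\Phi_0$ sends $C$ to $C/2$ and $\ell_j$ to $u_j\ell_j$. It preserves each chart and acts there linearly, by

$$\gamma_{jli}\mapsto 2^{\,i-d_j}(u_j/u_l)\,\gamma_{jli}.$$

No multiplier lies in $[1,\infty)$. For $j\ne l$ it is not a positive number, and for $j=l$ we have $i<d_j$. Hence a class is fixed exactly when $\gamma=0$.

At such a class, $d_j$ is the least exponent with $C^{d_j}\ell_j=0$. So the class determines $d$, and $d_{j'}=d_j$ if the class is real.

Conversely, let $d_{j'}=d_j$ for all $j$. The real classes in this chart are those with $\gamma_{j'l'i}=\bar\gamma_{jli}$. Indeed, this condition says that the antilinear involution exchanging the basis vectors $C^i\ell_j$ and $C^i\ell_{j'}$ commutes with $C$ and sends each $\ell_j$ to $\ell_{j'}$. Restricting to its fixed space gives a real pair. Thus $\gamma=0$ is a real fixed point, and near it $\Phi_0$ is a real linear map with no eigenvalue in $[1,\infty)$. Therefore $\det(I-D\Phi_0)>0$.

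It remains to count the tuples. For $m=2h+1$ there are $\binom{\lfloor r/2\rfloor+h}{h}$. For $m=2h$ there are $\binom{r/2+h-1}{h-1}$ if $r$ is even, and none if $r$ is odd. In each case this is $\chi(r,r+m-1)$. $\Box$

### 4.2 The algorithm and its convergence

**Algorithm 8 (Continuation to an IRKA-PH fixed point).**

1. Draw $(A_0,B_0)$ from a distribution on $\mathcal A$ that has a density.
2. Choose a fixed point $\xi_0$ from Lemma 7.
3. Starting at $(\xi_0,0)$, follow the set
$$\mathcal C=\{(\xi,t)\in\mathcal M_r\times[0,1):\ \Phi_t(\xi)=\xi\}.$$
The parameter $t$ need not increase monotonically along it.
4. For $t>\frac23$, take as the current model the port-Hamiltonian projection of $(\hat A,\hat B_t)$ onto $\operatorname{Range}\hat Z$.

**Theorem 9.** *Let $G$ be an asymptotically stable port-Hamiltonian system (3) with $Q>0$ and $\operatorname{rank}B=m$. Let $r\ge1$ with $r(m-1)$ even. For almost every $(A_0,B_0)\in\mathcal A$, each of the $\chi(r,r+m-1)\ge1$ starting points begins a smooth curve in $\mathcal C$ along which $t\to1$. The models along this curve converge in $\mathcal H_2$ to the model $G_V$ of a fixed point of $G$ of some order $k\le r$. Moreover:*

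*(a) $G_V$ is port-Hamiltonian, passive and asymptotically stable, and it satisfies the optimality condition (4) in the form of Lemma 4(b).*

*(b) $G_V$ satisfies at least $r-k$ further tangential interpolation conditions on the imaginary axis, in the sense of (9).*

*(c) We have $k=r$ if*

$$\operatorname{rank}[R,B]=n\qquad\text{and}\qquad\operatorname{rank}\mathcal K_r(A,B)=rm. \tag{15}$$

*We also have $k=r$ for almost every $J$, provided $n\ge r+m-1$ and $\operatorname{Range}R\not\subset\operatorname{Range}B$.*

**Proof:** *Step 1: $\mathcal C\cap\{t\le t_0\}$ is compact for every $t_0<1$.* This set is closed, so it suffices to place the values of $\Phi_t$, $t\le t_0$, in a compact set. For $t\le\frac13$ their Cayley transforms have spectral radius at most $\frac12$, and Lemma 1(a) applies.

For $\frac13\le t\le t_0$, every eigenvalue $\lambda$ of $S'$ is a Rayleigh quotient of $\hat A$ at a vector $\hat Zx$. Choose $\mu>0$ with $A_0+A_0^T\le-2\mu I$. By (13),

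$$|\lambda|\le\|\hat A\|,\qquad \operatorname{Re}\lambda\le-\frac{\mu(1-t_0)}{1+\kappa^2}.$$

Lemma 1(a) and the continuity of $\rho$ give the claim.

*Step 2: for almost every $(A_0,B_0)$, the set $\mathcal C$ is a smooth one-dimensional manifold whose boundary consists of the starting points.* Fix $\xi$ and $0<t<1$. Let $Z_0^+$ be a left inverse of $Z_0$, and add $(-DL^TZ_0^+,\,D)$ to $(A_0,B_0)$, where $D$ is small and arbitrary. This leaves $Z_0$ and $E$ unchanged, and it adds $t(1-t)Z_0^TD$ to $N$. Hence $L'$ can be varied in every direction.

By (14), $T_t(\xi)=[-S^T-L'L^T,\,L']$. We claim that this is a local diffeomorphism as a function of $L'$. If a variation $\delta L'$ lies in the kernel of the derivative, the variation of the pair is tangent to the similarity orbit. So for some $Y$,

$$\delta L'=YL',\qquad -\delta L'L^T=YS'-S'Y .$$

With (14) these give $S'Y+YS^T=0$. Both $S'$ and $S$ are Hurwitz, so $Y=0$ and $\delta L'=0$. Both spaces have dimension $rm$, and the claim follows.

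Thus $(A_0,B_0)\mapsto\Phi_t(\xi)$ is a submersion. By (T1), for almost every $(A_0,B_0)$ the map $(\xi,t)\mapsto(\xi,\Phi_t(\xi))$ is transversal to the diagonal for $0<t<1$. Its restriction to $t=0$ is transversal by Lemma 7. This proves the assertion.

*Step 3: $t\to1$ along each curve.* The component of $\mathcal C$ that contains a starting point is a compact arc or a half-line. An arc would join two starting points. Apply (T2) on a neighborhood of the arc that contains no other point of $\mathcal C$. The index would be $2$ at $t=0$, by Lemma 7, and $0$ for $t$ close to $1$. This is a contradiction. The component is therefore a half-line. It is closed in $\mathcal C$, so it eventually leaves every compact set, and Step 1 gives $t\to1$.

*Step 4: convergence.* Let $\mathcal X$ be the set of all $(\hat X,t)$ such that $\frac23<t<1$ and $\hat X$ is a fixed point of order $r$ of $(\hat A,\hat B_t)$. This set is semialgebraic, and it is bounded by Lemma 4(c). By Lemma 4(d) it is the image of $\mathcal C\cap\{t>\frac23\}$ under the smooth map $(\xi,t)\mapsto(\hat ZW^{-1}\hat Z^T,t)$. Its dimension is therefore at most one.

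The accumulation points of $(\hat X,t)$ at the far end of our half-line form a nonempty connected set. They have $t=1$, so they lie in $\overline{\mathcal X}\setminus\mathcal X$, which is finite by (T3). Hence $\hat X$ converges.

The pair $(\hat A,\hat B_1)$ is a padding of $(A,B)$. By Lemma 5, the limit is $\operatorname{diag}(X,0)$ for a fixed point $X$ of $(A,B)$, the models converge in $\mathcal H_2$, and (b) holds. Lemma 4 gives (a).

*Step 5: the order.* By Lemma 5(c) it suffices to exclude exceptional fixed points of order $k<r$. Under the second set of hypotheses in (c) we have $k+m\le n$, and Lemma 6(a),(b) does this.

Assume (15). Then $R$ is positive definite on $\ker B^T$, which contains $\mathcal U$. So the compression of $A$ to $\mathcal U$ is Hurwitz. Suppose that the columns of $[V,B]$ are dependent. Then $k\ge1$ and $Bw=VKx$ for some $x$ and some $w\ne0$. Apply (2) to the pair $(A_V,B_V)$, for which $Z=VK$. We obtain

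$$p(A)Bw+\mathcal K_k(A,B)Ox=0,$$

with $p$ monic of degree $k$. This is a nontrivial relation among the columns of $\mathcal K_{k+1}(A,B)$, contrary to (15). $\Box$

**Remark 10.** For $m=1$ the parity condition always holds, and the second condition in (15) says that the controllable subspace has dimension at least $r$. If $r(m-1)$ is odd, the theorem applies with $r+1$ in place of $r$. The only large linear systems in an evaluation of $\Phi_t$ are those in (1), as in a step of IRKA-PH. The theorem concerns the exact curve and does not bound the work needed to follow it.

## 5 Existence and number of fixed points

The parity condition belongs to the problem and is not an artifact of the method. The next theorem covers all dimensions.

**Theorem 11.** *Let $1\le m\le n$ and $1\le r\le n$, and put $\nu=\min(n,r+m-1)$.*

*(a) Fix $Q>0$, $R\ge0$ and $B$ of rank $m$. If $n\ge r+m$, assume $\operatorname{Range}R\not\subset\operatorname{Range}B$. Then, for almost every $J$ for which (3) is asymptotically stable, the number of fixed points of order $r$ is finite, is at least $\chi(r,\nu)$, and has the parity of $\chi(r,\nu)$. Their models are distinct and have McMillan degree $r$.*

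*(b) If $r(\nu-r)$ is odd, there is a nonempty open set of systems $(J,R,Q,B)$, all with $R>0$, that have no fixed point of order $r$.*

*Consequently, almost every system (3) has a fixed point of order $r$ if and only if $r\min(m-1,n-r)$ is even.*

**Proof:** (a) Take $J$ as in Lemma 6. The models are minimal, so each determines its class $[A_V,B_V]$ and hence, by Lemma 4(d), its fixed point. It remains to show that there are finitely many fixed points and that they carry signs $\pm1$ with sum $\chi(r,\nu)$.

*Case $n\le r+m-1$.* Here $\nu=n$. For $\varepsilon>0$, the field $e_\varepsilon$ given by (12) for the pair $(A-\varepsilon I,[B,\varepsilon I_n])$ is defined on all of $\mathrm{Gr}(r,n)$. For $\varepsilon=0$ we recover $e$.

Consider fixed points of order $r$ of these pairs, with $0\le\varepsilon\to0$. A limit of order $k<r$ would satisfy

$$\operatorname{rank}[V,B]\le n-r+k<\min(n,k+m)$$

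by Lemma 5(b), contrary to Lemma 6(a). Hence every such sequence of zeros has a subsequence that converges to a zero of $e$. The zeros of $e$ are regular, so they are finite in number. By the implicit function theorem, for small $\varepsilon$ they are in bijection with the zeros of $e_\varepsilon$, which are also regular. Now apply (T4).

*Case $n\ge r+m$.* Here $\nu=r+m-1$. Extend $\Phi_t$ to $t=1$ on the open set of classes for which $Z$ is injective and $A_V$ is Hurwitz. The extension is continuous, and $\Phi_1$ is the IRKA-PH step for $(A,B)$.

By Lemma 6, no fixed point of order less than $r$ is exceptional. Let $\xi_j$ be fixed by $\Phi_{t_j}$, with $t_j\le1$ and $t_j\to1$. By Lemma 5, the associated matrices $\hat X_j$ have a subsequence with a limit of rank $r$. Along it, $\xi_j$ converges to a fixed point of $\Phi_1$. Together with Step 1 above, which did not use the parity of $r(m-1)$, this shows that the fixed point set over $[0,1]$ is compact. By (T2) and Lemma 7, $\Phi_1$ has index $\chi(r,\nu)$.

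We finish by showing that $I-D\Phi_1$ is invertible at each fixed point. Write $\Phi_1=\Gamma\circ\Psi$, where $\Psi(\xi)=\operatorname{Range}Z$ and $\Gamma(\mathcal V)=[A_V,B_V]$. If $D(\Gamma\circ\Psi)$ has the eigenvalue $1$, so does $D(\Psi\circ\Gamma)$. Take a curve $\mathcal V(\tau)$ through the fixed subspace whose velocity at $\tau=0$ is a corresponding eigenvector.

Along this curve let $Z$ solve (1) for $(A_V,B_V)$, let $K$ be the Gramian of that pair, and put $\Delta=Z-VK$. Then

$$A\Delta+\Delta A_V^T=-V_\perp eK . \tag{16}$$

At $\tau=0$ both $\Delta$ and $e$ vanish. The curves $\operatorname{Range}Z$ and $\mathcal V$ agree to first order, so $V_\perp^T\Delta=V_\perp^TZ=O(\tau^2)$. Hence $\dot\Delta(0)=VY$ for some $Y$. Differentiating (16) and multiplying by $V^T$ gives $A_VY+YA_V^T=0$, so $Y=0$. Then $\dot e(0)=0$, which contradicts Lemma 6(d).

(b) Here $r$ is odd and $\nu$ is even. Put $m_0=\nu-r+1$, an even number with $2\le m_0\le m$. We first construct a system with $\nu$ states and $m_0$ inputs.

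Identify $\mathbb R^\nu$ with $\mathbb C^{\nu/2}$ and $\mathbb R^{m_0}$ with $\mathbb C^{m_0/2}$. Let $Q=I$, let $J$ be multiplication by $\mathrm i$, let $R$ be Hermitian positive definite, and let $B$ be complex linear and injective. As real matrices, $R$ and $BB^T$ commute with $J$.

Let $X$ be a fixed point and put $D=JX-XJ$. This matrix is symmetric, and

$$\mathcal R(X)=D-RX-XR+BB^T .$$

Since $\mathcal R(X)X=X\mathcal R(X)=0$, we have $\operatorname{tr}(\mathcal R(X)D)=0$. The commutation relations give $\operatorname{tr}(BB^TD)=0$ and

$$\operatorname{tr}\big((RX+XR)D\big)=\operatorname{tr}\big(R(JX^2-X^2J)\big)=0 .$$

Therefore $\operatorname{tr}D^2=0$, and $D=0$. Every fixed point is thus complex linear and has even order. In particular there is none of order $r$.

Next we choose $R$ so that $\operatorname{rank}[V,B]=k+m_0$ at every fixed point of order $k<r$. Since $D=0$, in a unitary frame $[V,V_\perp]$ adapted to $\mathcal V=\operatorname{Range}X$, equation (5) reads

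$$R_{11}K+KR_{11}=B_VB_V^*,\qquad R_{21}=V_\perp^*BB_V^*K^{-1}.$$

So $R$ is a smooth function of $(\mathcal V,R_{11},R_{22})$. These triples form a manifold of real dimension $(\nu/2)^2$, which is the dimension of the space of Hermitian matrices. Since $k+m_0\le\nu$, the complex subspaces $\mathcal V$ that meet $\operatorname{Range}B$ nontrivially form a null set. As in Lemma 6, almost every $R>0$ has the required property. Fix such an $R$.

If $m=m_0$, pad this system to $n$ states with $A_0=-I$. No fixed point of order $k<r$ is then exceptional. If $m>m_0$, then $n=\nu$, and we append $m-m_0$ zero columns to $B$. Every fixed point of order $k<r$ then has $\operatorname{rank}[V,B]=n-r+k+1$.

In either case, suppose that a sequence of systems with fixed points of order $r$ converged to the constructed one. The normalization $Q=I$ is continuous, so Lemma 5 applies. A limit of those fixed points cannot have order $r$. A smaller order contradicts Lemma 5(c) in the first case and Lemma 5(b) in the second. Hence a whole neighborhood has no fixed point of order $r$. Its members with $R>0$ and $\operatorname{rank}B=m$ form the required open set.

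For the last assertion, note that $\nu-r=\min(m-1,n-r)$. Almost every $R\ge0$ is positive definite, and then the hypothesis of (a) holds. The systems with a fixed point of order $r$ form a semialgebraic set, so Fubini's theorem applies. $\Box$

**Remark 12.** For two inputs and even $r<n$ we have $\chi(r,r+1)=1$. This is consistent with the two-input experiments in [11], where all tested initializations gave the same limit for $r=8,10,\dots,20$. Uniqueness does not persist for many inputs. With $m=10$, $r=20$ and $n\ge29$, almost every system has at least $\binom{14}{10}=1001$ fixed points of order $20$.

## 6 Examples

All three examples have $Q=I$ and $r=1$. If $B=I$, a step of IRKA-PH with point $\sigma$ and direction $v$ is

$$v\leftarrow\frac{(\sigma I-A)^{-1}v}{\|(\sigma I-A)^{-1}v\|},\qquad \sigma\leftarrow-v^TAv .$$

Its fixed points correspond to the real eigenvectors of $A$.

### 6.1 A two-port without a fixed point

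Let $B=I_2$ and

$$A=A_1=\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}.$$

After one step $\sigma=1$, and every further step rotates $v$ through the angle $\arctan\frac12$. The interpolation point converges, but the reduced model does not. This is the smallest case of Theorem 11(b).

### 6.2 A three-port whose only fixed point repels

Let $B=I_3$ and $A=\operatorname{diag}(A_1,-2)$. The only fixed point of order one has $v=(0,0,1)^T$. After the first step $\sigma\in[1,2]$. Each further step multiplies $|v_3|/\|(v_1,v_2)\|$ by

$$\frac{\sqrt{(\sigma+1)^2+1}}{\sigma+2}\le\frac{\sqrt{10}}4<1 .$$

So IRKA-PH fails to converge from every direction other than the solution itself. Condition (15) holds, and Algorithm 8 converges to this fixed point with probability one.

### 6.3 A mass-spring-damper system

Let

$$A=\begin{bmatrix}0&a\\-a&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad |a|>\tfrac12 ,$$

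so that $G(s)=s/(s^2+s+a^2)$. The subspace for a point $\sigma>0$ is spanned by $(a,\sigma)^T$. The next point is $\sigma^2/(a^2+\sigma^2)$, which is smaller than $\sigma$. There is therefore no fixed point of order one.

Theorem 9 yields $k=0$, and the additional interpolation condition is $G(0)=0$. Here $n=r+m$ and $\operatorname{Range}R=\operatorname{Range}B$. Thus neither the possibility $k<r$ in Theorem 9 nor the range condition in Theorem 11(a) can be omitted.

## 7 Conclusions

For real, asymptotically stable port-Hamiltonian systems with positive definite energy and independent inputs, IRKA-PH generically has a fixed point of order $r$ exactly when $r\min(m-1,n-r)$ is even. In the odd case there is an open set of systems for which no initialization can lead to one. For even $r(m-1)$, continuation converges with probability one to an asymptotically stable port-Hamiltonian interpolant that satisfies (4). Its order is $r$ under (15), and any loss of order is matched by interpolation on the imaginary axis. As in [11], these models need not satisfy the remaining $\mathcal H_2$ optimality conditions of [10], and we do not compare their error with that of the best model of the same order.
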